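\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}

\newtheorem{thm}{Theorem}[section]
\newtheorem{Def}[thm]{Definition}
\newtheorem{cl}{Claim}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem*{rem}{Remark}
\DeclareMathOperator{\Tr}{Tr}

\title{On Takisaka's conditional existence theorem\\ for a universal operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Takisaka showed that a universal lower-semicomputable semi-density operator exists in infinite dimension, assuming a conjecture on approximation by finite matrices. We give a short proof. One explicit series dominates every operator which satisfies the first three of the four conditions in the conjecture, and this statement needs no unproved assumption. By separate arguments we also show that the conjecture is false, and that Takisaka's unrestricted class has no universal element.
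\end{abstract}

\section{Preliminaries}

The information content of a finite string can be measured by the length of its shortest program, or by its weight under Levin's universal semimeasure \cite{ZL}. Both measures have quantum versions. The first was developed by Berthiaume, van Dam and Laplante \cite{BDL}. The second is due to G\'acs \cite{G}, who defined quantum algorithmic entropy in finite dimension from a universal semi-density matrix.

Tadaki \cite{Td} constructed a universal semi-POVM in infinite dimension, using almost increasing sequences of finite matrices. Takisaka \cite{T} proposed a definition of lower-semicomputable semi-density operator in which the approximating matrices may be infinite. He conjectured that every such operator also has an approximation of Tadaki's kind \cite[Conjecture 3.8]{T}; we recall the exact conditions in section 3.1. His main result is the following.

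\begin{thm}[{\cite[Proposition 3.9]{T}}]\label{old}
If Takisaka's conjecture holds, then some lower-semicomputable semi-density operator dominates all the others, each up to a constant factor.
\end{thm}

In this paper we give a simpler proof. It yields an unconditional statement, theorem \ref{main}, which applies to each operator individually and does not use the last condition of the conjecture. The idea is to let programs output the \emph{terms of a series} rather than its partial sums. Positive terms can be added in any order, and each can be cut down to a finite matrix independently of the others, so there is no monotonicity to maintain.

The ingredients have precedents. Mixing all programs under a bound on their mass is Levin's method. Passing to increments occurs in the proof of \cite[Theorem 2]{G}, where an already constructed universal matrix is represented as a mixture of elementary states; Epstein \cite{E} takes that mixture as the definition. Absorbing the errors of an approximation into an auxiliary density operator is the device of \cite{T}, following \cite{Td}. Our simplification is to use increments for the construction itself, and to correct and truncate them one at a time.

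The unconditional form matters, because the conjecture turns out to be false. In fact the conclusion of theorem \ref{old} is false as well, which answers the question left open in \cite{T}. These negative results play no part in our proof of theorem \ref{old}.

Section 2 recalls the classical background. Section 3 contains the definitions (3.1), the short proof (3.2) and the negative results (3.3). Only basic recursion theory and basic facts about Hilbert space operators are assumed.

\section{Classical notions}

We identify binary strings, in length-lexicographic order, with the elements of $\mathbb N=\{1,2,\dots\}$. A \emph{semimeasure} is a function $m:\mathbb N\to[0,1]$ with $\sum_w m(w)\le1$. It is \emph{lower-semicomputable} if it is the pointwise limit of an increasing, uniformly recursive sequence of rational-valued functions. Levin's universal semimeasure is usually built in two stages: each program is turned into a lower-semicomputable semimeasure $m_e$, and then one forms $\sum_e2^{-e}m_e$. The proof in \cite{T} follows the same two stages.

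We do not use the universal semimeasure. We only need that the partial recursive functions have an effective enumeration $\varphi_1,\varphi_2,\dots$, and that an infinite recursively enumerable (r.e.) set can be listed recursively without repetition.

\section{Lower-semicomputable semi-density operators}

\subsection{Definitions and basic properties}

Let $\mathcal H=\bigoplus_{n\ge0}(\mathbb C^2)^{\otimes n}$, with computational basis $\ket1,\ket2,\dots$, and let $P_n$ be the projection onto the span of the first $n$ basis vectors. Put $\mathbb C_q=\mathbb Q+i\mathbb Q$. A sequence $\{A_n\}$ of bounded hermitian operators is \emph{recursive} if $(n,w,v)\mapsto\braket{w|A_nv}$ is a recursive function into $\mathbb C_q$, and likewise for a single operator. WOT stands for the weak operator topology.

\begin{Def}[\cite{T}]\label{lsc}
A {\rm semi-density operator} is an operator $\rho\ge0$ with $\Tr\rho\le1$; it is a {\rm density operator} if $\Tr\rho=1$. It is {\rm lower-semicomputable} if it is the WOT limit of an increasing recursive sequence, called a {\rm lower-approximation}. We say $\mu$ {\rm dominates} $\rho$ if $\rho\le C\mu$ for some $C>0$. A lower-semicomputable semi-density operator is {\rm universal} if it dominates all such operators.
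\end{Def}

\begin{Def}\label{fin}
A semi-density operator $\rho$ is {\rm finitely approximable} if there are operators $\rho_n$, a density operator $\sigma$ and a recursive function $f:\mathbb N\to\mathbb N$ such that
\begin{enumerate}
\item $\rho_n\ge0$, $\rho_n\to\rho$ in WOT, and $\rho_{n+1}-\rho_n\ge-2^{-(n+1)}\sigma$;
\item $\{\rho_n\}$ and $\sigma$ are recursive;
\item $P_{f(n)}\rho_nP_{f(n)}=\rho_n$.
\end{enumerate}
\end{Def}

\emph{Takisaka's conjecture} says that every lower-semicomputable semi-density operator admits such data, subject to a fourth condition: the sequence $P_{f(n)}\sigma P_{f(n)}$ is increasing.

Call an operator \emph{elementary} if it is positive and its matrix has finitely many nonzero entries, all in $\mathbb C_q$. Positivity of a finite hermitian matrix over $\mathbb C_q$ is decided by its principal minors. So we can number the elementary operators effectively, and we read the values of each $\varphi_e$ as elementary operators.

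We use two standard facts on a series of positive operators. If the traces are summable, the series converges absolutely in norm, since $\|A\|\le\Tr A$ for $A\ge0$. If the series converges in WOT, the trace of the sum is the sum of the traces, since all diagonal entries are nonnegative.

\subsection{The existence theorem}

\begin{thm}\label{main}
There is a lower-semicomputable semi-density operator $\mu$ which dominates every finitely approximable semi-density operator.
\end{thm}

\begin{proof}
Let $W$ be the set of pairs $(e,n)$ such that $\varphi_e(1),\dots,\varphi_e(n)$ are all defined and their traces sum to at most $1$. Put
\[
\mu=\sum_{(e,n)\in W}2^{-e}\varphi_e(n).
\]
The terms are positive and their traces sum to at most $\sum_e2^{-e}=1$. Hence the series converges absolutely to a semi-density operator. The set $W$ is infinite and r.e., and the partial sums along a recursive listing of $W$ without repetition form a lower-approximation of $\mu$.

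Let $\rho$, $\rho_n$, $\sigma$ and $f$ be as in definition \ref{fin}, and put $\rho_0=0$. By condition 1, the operators
\[
\Delta_n=\rho_n-\rho_{n-1}+2^{-n}\sigma\qquad(n\ge1)
\]
are positive and sum to $\rho+\sigma$ in WOT, so $\sum_n\Tr\Delta_n\le2$. Let $Q_n=P_{\max\{f(1),\dots,f(n)\}}$ and $D_n=Q_n\Delta_nQ_n$. Then $\Tr D_n\le\Tr\Delta_n$, and by condition 2, $D_n$ is an elementary operator computable from $n$. So there is $e$ with $\varphi_e(n)=D_n/2$ and $(e,n)\in W$ for all $n$. By condition 3,
\[
D_n=\rho_n-\rho_{n-1}+2^{-n}Q_n\sigma Q_n\ge\rho_n-\rho_{n-1}.
\]
Therefore $\rho_n\le D_1+\dots+D_n\le2^{e+1}\mu$, and letting $n\to\infty$ gives $\rho\le2^{e+1}\mu$.
\end{proof}

\begin{proof}[Proof of theorem \ref{old}]
Under the conjecture, every lower-semicomputable semi-density operator is finitely approximable, so it is dominated by $\mu$.
\end{proof}

\begin{rem}
The proof in \cite{T} first converts $\{\rho_n\}$ into an increasing sequence, which is where the fourth condition is used. It then filters each program through a dovetailing algorithm which compares successive matrices. It has to show that every filtered sequence has a WOT limit, and that filtering preserves the limit of a correct program. Finally it exchanges two limits to see that the mixture is lower-semicomputable. Above, the compression $Q_n\Delta_nQ_n$ replaces the first step, and one absolutely convergent series replaces all the others.
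\end{rem}

\subsection{The assumption cannot be removed}

The proof of theorem \ref{old} is now complete. In this subsection we show that theorem \ref{main} does not extend to all lower-semicomputable semi-density operators. We begin with a direct counterexample to the conjecture.

\begin{ex}
Let $g:\mathbb N\to\mathbb N$ be an injective recursive function with nonrecursive range, and put
\[
\ket\psi=\tfrac12\ket1+\sum_n2^{-g(n)}\ket{n+1}.
\]
Then $\|\psi\|^2=\frac14+\sum_n4^{-g(n)}<1$ is a noncomputable real, as in Specker's construction \cite{S}. The semi-density operator $\rho=\ket\psi\bra\psi$ is recursive, so the constant sequence is a lower-approximation of it.

Suppose $\rho$ is finitely approximable. Summing the inequalities in condition 1 gives $\rho_n\le\rho+2^{-n}\sigma$. Fix $n$, and let $\tau=(I-P_{f(n)})\psi$ and $t=\|\tau\|>0$. The vector $x=t\ket1-\tau/(2t)$ is orthogonal to $\psi$, has norm at most $1$, and satisfies $P_{f(n)}x=t\ket1$. Hence
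\[
t^2\braket{1|\rho_n1}=\braket{x|\rho_nx}\le2^{-n}.
\]
Since $\braket{1|\rho_n1}\to\frac14$, we get $\|\psi\|^2-\|P_{f(n)}\psi\|^2=t^2\le2^{3-n}$ for all large $n$. This makes $\|\psi\|^2$ computable, a contradiction. \qed
\end{ex}

One could still hope to obtain a universal operator in another way. The next theorem excludes this. Its analytic ingredient is classical: the Hilbert matrix is bounded, while its triangular part grows logarithmically with the size (see Kwapie\'n and Pe\l czy\'nski \cite{KP}).

\begin{thm}\label{no}
There is no universal operator in the sense of definition \ref{lsc}.
\end{thm}

\begin{proof}
Let $\nu$ be a lower-semicomputable semi-density operator. We construct another one which $\nu$ does not dominate. Replacing $\nu$ by $\frac12(\nu+\sum_n2^{-n}\ket n\bra n)$, we may assume that its upper left $n\times n$ corner $M_n$ is positive definite for every $n$. Equip $\mathbb C^n$ with the Hilbert norm $\|x\|_\nu=(x^*M_n^{-1}x)^{1/2}$. Call $x\in\mathbb C_q^n$ \emph{good} if $\|x\|_\nu<1$, or equivalently, if $M_n-xx^*$ is positive definite.

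\begin{cl}\label{ext}
The set of good vectors is r.e. From a good vector one can compute an infinite sequence in $\mathbb C_q$ which extends it, and all of whose longer initial segments are good.
\end{cl}

The corners $M_{n,t}$ of a lower-approximation of $\nu$ increase to $M_n$ as $t\to\infty$. So $x$ is good if and only if $M_{n,t}-xx^*$ is positive definite for some $t$, which is an r.e.\ condition. If $x\in\mathbb C_q^n$ is good, put $z=M_n^{-1}x$ and $x'=M_{n+1}\binom z0$. Then $x'$ extends $x$, and $\|x'\|_\nu^2=z^*M_nz=\|x\|_\nu^2<1$. Moving the last entry of $x'$ to a nearby point of $\mathbb C_q$ gives a good vector. Thus a good extension by one entry exists, and we can find one by searching the enumeration. Repeating this proves the claim.

\begin{cl}\label{bad}
Given $N\in\mathbb N$ and a rational $a>0$ with $a\sqrt N(\ln N-1)>\pi$, one can compute, entry by entry, an infinite sequence $\psi$ in $\{0,a,-a\}$ which has at most $N$ nonzero entries and has an initial segment that is not good.
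\end{cl}

Put $h_{jk}=1/(k-j+\frac12)$. Perform the following round for $j=1,\dots,N$.
\begin{enumerate}
\item Let $p_j$ be the first position where $\psi$ is not yet defined. Compute $s_j=\sum_{k<j}h_{jk}\xi_k(p_j)$, where the sequences $\xi_k$ come from the earlier rounds. Set $\psi(p_j)=a$ if $\operatorname{Re}s_j\ge0$, and $\psi(p_j)=-a$ otherwise.
\item Run the enumeration of good vectors from its beginning until $(\psi(1),\dots,\psi(p_j))$ appears. Append one zero to $\psi$ at each step of this computation.
\item Let $\xi_j$ be the infinite extension of $(\psi(1),\dots,\psi(p_j))$ given by claim \ref{ext}. Its entries are computed when they are needed.
\end{enumerate}
After round $N$, append zeros forever. Every entry of $\psi$ gets defined, even if step 2 of some round never ends, and at most $N$ entries are nonzero.

Suppose all initial segments of $\psi$ are good. Then all $N$ rounds are completed. Let $x_k$ be the initial segment of $\xi_k$ of length $p_N$, so that $\|x_k\|_\nu<1$, and put $y_j=\sum_{k=1}^Nh_{jk}x_k$. For $k\ge j$ we have $x_k(p_j)=\psi(p_j)$. By the choice of signs,
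\[
|y_j(p_j)|=\Bigl|s_j+\psi(p_j)\sum_{k=j}^Nh_{jk}\Bigr|\ge a\sum_{k=j}^Nh_{jk}\ge a\ln(N-j+1),
\]
and therefore
\begin{equation}\label{low}
\sum_{j=1}^N|y_j(p_j)|\ge a\ln N!\ge aN(\ln N-1).
\end{equation}
On the other hand, $\frac i\pi y_j$ is the $j$-th Fourier coefficient of $F(t)=\sum_{k=1}^N\exp(2\pi i(k+\frac12)t)\,x_k$ on $[0,1]$. Bessel's inequality gives
\[
\sum_{j=1}^N\|y_j\|_\nu^2\le\pi^2\int_0^1\|F(t)\|_\nu^2\,dt=\pi^2\sum_{k=1}^N\|x_k\|_\nu^2\le\pi^2N.
\]
Write $y_j=M^{1/2}(M^{-1/2}y_j)$ with $M=M_{p_N}$. The Schwarz inequality gives $|y_j(p_j)|\le\braket{p_j|\nu p_j}^{1/2}\|y_j\|_\nu$. The positions $p_j$ are distinct, so a second application yields
\[
\sum_{j=1}^N|y_j(p_j)|\le(\Tr\nu)^{1/2}\Bigl(\sum_{j=1}^N\|y_j\|_\nu^2\Bigr)^{1/2}\le\pi\sqrt N.
\]
Together with \eqref{low}, this contradicts the assumption on $a$ and $N$. Claim \ref{bad} follows.

Finally, for $c\in\mathbb N$ take $r=4^{c+1}$, $N=4^r$ and $a=4^{-c}2^{-r}$. Then $a\sqrt N=4^{-c}$ and $a\sqrt N(\ln N-1)=4\ln4-4^{-c}>\pi$. Claim \ref{bad} gives vectors $\psi_c$ with $\|\psi_c\|\le4^{-c}$, whose entries are rational and recursive uniformly in $c$. The operator
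\[
\rho=\sum_c4^c\ket{\psi_c}\bra{\psi_c}
\]
has trace at most $\sum_c4^{-c}<1$, and the partial sums $R_n$ of this series form a lower-approximation. Suppose $\rho\le C\nu$, and choose $c$ with $4^c\ge2C$. Then $\ket{\psi_c}\bra{\psi_c}\le\nu/2$, so $M_n-xx^*\ge M_n/2$ for the initial segment $x$ of $\psi_c$ of any length $n$. All these segments are then good, contrary to claim \ref{bad}.
\end{proof}

\begin{rem}
Benatti, Oskouei and Deh Abad \cite{B1} state that a universal element exists for a related class; see the restatement in \cite[Definition 4.5 and Theorem 4.4]{B2}. That class consists of the trace norm limits of computable sequences of elementary semi-density operators $T_n=P_{d_n}T_nP_{d_n}$ with $P_{d_n}T_{n+1}P_{d_n}\ge T_n$, where $d_n$ is a fixed, strictly increasing recursive sequence of dimensions.

The proof above applies to this class too. It only uses that the corners of $\nu$ are, uniformly, limits of increasing recursive sequences of matrices, which holds for every member of the class. Moreover, the operator $\rho$ belongs to the class, with $T_n=P_{d_n}R_nP_{d_n}$. So this class has no universal element either, contrary to the cited statement.
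\end{rem}

\section{Discussion and perspective}

The operator $\mu$ of theorem \ref{main} itself satisfies all four conditions of the conjecture: take its partial sums, $\sigma=\sum_n2^{-n}\ket n\bra n$, and a nondecreasing recursive $f$ bounding the sizes of the partial sums. Hence the finitely approximable operators have a universal element of their own, unique up to mutual domination, while the larger class of definition \ref{lsc} has none.

This suggests that finite approximability should be part of the definition of lower-semicomputability, much as it is in Tadaki's treatment of semi-POVMs, and that G\'acs' entropy in infinite dimension should be defined from $\mu$. The statements of \cite{T} which assume a universal operator would then have to be reformulated for the smaller class. We have not done this here.

\end{document}
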